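# Targeting the Treatment Effect CDF at All Bandwidths at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CDF of the stratum-specific treatment effect, or blip, can be estimated by smoothing it with a kernel and targeting the smoothed values at a given bandwidth. We ask what estimator results when one outcome model is targeted at every point and every bandwidth. The answer depends sharply on the weight $\delta^\gamma$ given to bandwidth $\delta$. At $\gamma=1$, which standardizes the scores, the universal least favorable submodel has finite length and ends at an isotonic regression, whatever the kernel. For nonnegative kernels it converges exponentially, with a constant free of the sample size. No other exponent guarantees this limit. For every $\gamma>1$, and for every finite set of bandwidths, the estimated distribution can collapse to a point mass in a randomized trial where $\gamma=1$ is efficient. At $\gamma=1$ we identify the leading remainder term, which depends on the initial blip only through how it ranks the strata. Given an accurate ranking, a single fit is efficient at bandwidths larger in order than $n^{-1/3}$ and has a Chernoff limit for the unsmoothed CDF, even if the initial blip is inconsistent.

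## 1 Background and Motivation

The blip is the average treatment effect within a stratum of confounders, and its CDF gives the share of the population whose expected benefit is at most a given level. Levy and van der Laan (2018) smooth this CDF with a kernel of bandwidth $\delta$ and construct a targeted maximum likelihood estimator (TMLE). They target several points with one outcome model, find that the influence curve has variance of order $1/\delta$, and compare estimates over equally spaced bandwidths. Their theory needs an accurate initial blip, even in a randomized trial.

These ingredients suggest standardizing the scores and targeting all points and all bandwidths together. The estimating equations do not tell us what would come out, since a fit that interpolates the data solves every one of them. The clever covariate here depends on the blip being updated, so targeting follows a nonlinear path, and the path decides the estimator. We find its endpoint and rate of convergence (Theorem 5.1), show that standardization is the only power weighting that always gives this endpoint (Theorem 6.1), and derive the sampling behavior (Theorems 7.2 and 7.4).

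The path is the universal least favorable submodel of van der Laan and Gruber (2016), which Liu, Lopatto and Malenica (2026) analyze for weighted average treatment effects. The endpoint is a version of the causal isotonic calibration of L. van der Laan et al. (2023). L. van der Laan, Luedtke and Carone (2024) use isotonic calibration for inference on linear functionals, whereas our functionals are nonlinear. For a different flow on the line, Hertrich et al. (2023) observe that smooth kernels and the distance kernel behave differently.

The closest work on the parameter is Munch and Gerds (2026). They obtain efficient estimates of a spline approximation to the blip CDF, and a Chernoff limit for a Grenander-type estimator under a high-level remainder condition. Both results assume a consistent outcome regression. Our conditions on the initial blip are explicit, and are unchanged by any strictly increasing transformation of it.

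## 2 Data

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with confounders $W$, binary treatment $A$ and outcome $Y\in[0,1]$. The empirical distribution is $P_n$. The outcome regression is $\bar Q_0(A,W)$ and the treatment mechanism is $g_0(A\mid W)$. Put
$$b_0=\bar Q_0(1,\cdot)-\bar Q_0(0,\cdot),\qquad m_0=\tfrac12\{\bar Q_0(1,\cdot)+\bar Q_0(0,\cdot)\}.$$

Initial estimates $\bar Q_n^0\in[0,1]$ and $g_n\in[\tau,1-\tau]$, with $\tau>0$ fixed, come from an independent sample, as in one fold of cross-fitting. We condition on that sample throughout. We define $b_n^0$ and $m_n$ from $\bar Q_n^0$ as above.

## 3 Parameter of Interest and Identification

Under randomization given $W$ and positivity, $b_0(W)=\mathbb E[Y_1-Y_0\mid W]$. Let $F_0$ be its CDF.

A kernel is a Lipschitz function $k$ on $\mathbb R$, supported in $[-1,1]$, with $\int k=1$ and $k'$ of bounded variation. The polynomial kernels of Levy and van der Laan qualify after rescaling. With $k_\delta=k(\cdot/\delta)/\delta$, the smoothed parameter is
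$$\Psi_{\delta,t}(P_0)=\int k_\delta(c-t)F_0(c)\,dc .$$
They derive its efficient influence curve,
$$D^\star_{\delta,t}(P)=-k_\delta(b-t)\frac{2A-1}{g(A\mid W)}(Y-\bar Q)+\int_b^\infty k_\delta(c-t)\,dc-\Psi_{\delta,t}(P).\tag{1}$$
All our plug-in estimators use the empirical distribution of $W$.

## 4 Derivation of the Universal Least Favorable Submodel

### 4.1 Loss and Fluctuation

We use the loss $(Y-\bar Q)^2/g_n(A\mid W)$ and update $b$ in $\bar Q=m_n+(A-\frac12)b$, without truncation. Define
$$\omega=\frac1{2g_n(A\mid W)},\qquad Z=2(2A-1)(Y-m_n(W)).$$
The loss equals $\frac12\omega(Z-b)^2$. The first term of (1) equals $-k_\delta(b-t)\,\omega(Z-b)$, which is the score for moving $b$ in the direction $-k_\delta(b-t)$.

Group the observations by the distinct values $x_1(0)<\dots<x_N(0)$ of $b_n^0(W_i)$. Let $p_j$ be the sum of $\omega_i/n$ over group $j$, and $z_j$ the $\omega$-weighted mean of $Z_i$ there. Then $p_j\ge1/(2n)$ and $|z_j|\le2$. For fitted values $x=(x_1,\dots,x_N)$ write
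$$L(x)=\tfrac12\sum_jp_j(z_j-x_j)^2,\quad r_j=p_j(z_j-x_j),\quad S_j=\sum_{i\le j}r_i,\quad \ell_j=x_{j+1}-x_j .$$
Sums involving the gaps $\ell_j$ run over $j<N$. The empirical loss is $L$ plus a constant, and
$$U(\delta,t):=-P_nD^\star_{\delta,t}=\sum_jr_jk_\delta(x_j-t).$$

Given a measure $\nu$ on bandwidths, let $\|U\|^2=\iint U^2\,dt\,\nu(d\delta)$. The submodel of van der Laan and Gruber combines the score directions with coefficients $P_nD^\star_{\delta,t}/\|U\|$. This gives $dx_i/d\epsilon=v(x_i)/\|U\|$, where
$$v(y)=\sum_jr_jK(y-x_j),\qquad K(h)=\iint k_\delta(u)k_\delta(u+h)\,du\,\nu(d\delta).$$
We change to the time $s$ defined by $d\epsilon=\|U\|\,ds$, and use dots for derivatives in $s$:
$$\dot x_i=v(x_i),\qquad \dot L=-\|U\|^2.\tag{2}$$

The length of the submodel is $\epsilon_n=\int_0^\infty\|U\|\,ds$. The loss decreases along the whole path, so it has a minimizer at a finite $\epsilon$, the one-step TMLE, exactly when $\epsilon_n<\infty$. In either case we call the limit of the path the TMLE. We denote it by $P_n^\star$, its blip by $b_n^\star$, and the empirical CDF of the $b_n^\star(W_i)$ by $F_n^\star$.

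### 4.2 Weighting the Bandwidths

Fix $\delta_0\in(0,1]$. We consider
$$\nu(d\delta)=\delta^\gamma\,d\delta\ \text{ on }(0,\delta_0],\qquad\gamma>0.$$
For $\gamma\le0$ we would have $K(0)=\infty$. The choice $\gamma=1$ gives equal weight to the standardized scores $\sqrt\delta\,D^\star_{\delta,t}$ at equally spaced bandwidths. We also consider *finite ladders*, meaning nonzero $\nu$ of finite support. These include a single bandwidth.

**Lemma 4.1.** *Let $\varphi=K(0)-K$.*

*(a) If $0<\gamma<2$, then $\varphi(h)=c_\gamma|h|^\gamma+\chi(h)$. If $\gamma=2$, then $\varphi(h)=c_2h^2\log(1/|h|)+\chi(h)$. In both cases $c_\gamma>0$, and $\chi$ is even and $C^2$.*

*(b) If $\gamma>2$, or $\nu$ is a finite ladder, then $\varphi''$ is Hölder continuous and $\varphi''(0)>0$.*

PROOF: Put $\varphi_1(h)=\frac12\int\{k(u+h)-k(u)\}^2du$, so that $\varphi(h)=\int\delta^{-1}\varphi_1(h/\delta)\,\nu(d\delta)$. The function $\varphi_1$ is nonnegative, bounded and $O(h^2)$. Its second derivative $\int k'(u)k'(u+h)\,du$ is Lipschitz, compactly supported and positive at $0$. This settles finite ladders.

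For $\gamma<2$, integrating over all $\delta>0$ gives $c_\gamma|h|^\gamma$ by scaling. What is left is $\chi(h)=-\int_{\delta_0}^\infty\delta^{\gamma-1}\varphi_1(h/\delta)\,d\delta$, which is $C^2$ by dominated convergence.

For $\gamma\ge2$, $\varphi$ is $C^1$ and $\varphi''(h)=\int_0^{\delta_0}\delta^{\gamma-3}\varphi_1''(h/\delta)\,d\delta$ when $h\ne0$. At $\gamma=2$ this equals $\int_{|h|/\delta_0}^\infty\varphi_1''(u)\,du/u$, which is $\varphi_1''(0)\log(1/|h|)$ plus a continuous function. For $\gamma>2$ it is positive at $0$ and Hölder of any order below $\min(1,\gamma-2)$. QED

### 4.3 Isotonic Regression in Brief

Call a nondecreasing vector a *binning* if, on each maximal block of equal coordinates, its value is the $p$-weighted mean of $z$. There are finitely many binnings.

The isotonic regression $x^*$ minimizes $L$ over nondecreasing vectors. It is a binning, and its partial sums and gaps satisfy $S_j^*\ge0$, $S_N^*=0$ and $S_j^*\ell_j^*=0$ (Barlow et al., 1972). For nondecreasing $x$, summation by parts gives
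$$\mathcal E:=L(x)-L(x^*)=\tfrac12\sum_jp_j(x_j-x_j^*)^2+\sum_jS_j^*\ell_j\ \ge\ \tfrac12\sum_jp_j(x_j-x_j^*)^2 .\tag{3}$$

**Lemma 4.2.** *If $\gamma\ge1$, or $\nu$ is a finite ladder, then (2) has a unique solution for all $s\ge0$. It remains strictly ordered and converges to a binning.*

PROOF: Here $K$ is Lipschitz, and the path is bounded because $L$ decreases. This gives existence and uniqueness. All coordinates follow the same Lipschitz velocity field, so they never meet.

The function $\|U\|^2$ is integrable and uniformly continuous in $s$, so $U=0$ at every limit point. With $\hat r(\xi)=\sum_jr_je^{-i\xi x_j}$, Parseval's identity gives
$$\|U\|^2=\frac1{2\pi}\int|\hat r(\xi)|^2\int|\hat k(\delta\xi)|^2\,\nu(d\delta)\,d\xi .\tag{4}$$
Since $\hat k(0)=1$ and $\hat r$ is analytic, $U=0$ forces $\hat r\equiv0$. Hence every limit point is a binning. The set of limit points is finite and connected, so it is a single point. QED

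## 5 The TMLE under Standardized Weights

We measure the distance between current and isotonic gaps by the relative entropy
$$H(s)=\sum_j\left\{\ell_j^*\log\frac{\ell_j^*}{\ell_j(s)}-\ell_j^*+\ell_j(s)\right\}\ge0,\qquad 0\log0=0 .$$
This Lyapunov function is borrowed from the analysis of exponentiated gradient methods (Kivinen and Warmuth, 1997; Alvarez, Bolte and Brahic, 2004). We will see that at $\gamma=1$ the gaps follow such a method up to an error of size $\|U\|$.

**Theorem 5.1.** *Let $\gamma=1$. For every kernel, data set and initial fit, $\epsilon_n<\infty$ and the TMLE is the isotonic regression $x^*$. At each point $\epsilon>0$ of the submodel,*
$$\mathcal E\le\mathcal E(0)\exp\left\{-\frac{\epsilon^2}{C\,(H(0)+\epsilon)}\right\}.\tag{5}$$
*The constant $C$ depends only on $k$, $\delta_0$ and a bound $M\ge2$ on $\sup_{j,s}|x_j(s)|$. If $k\ge0$ we may take $M=4$, so that $C$ depends on neither $n$ nor the data.*

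PROOF: Some finite $M$ exists by Lemma 4.2. If $k\ge0$, then $K\ge0$, and $K$ vanishes outside $[-2,2]$. When $x_N\ge4$, every $j$ contributing to $v(x_N)$ therefore has $x_j\ge2\ge z_j$, so $\dot x_N\le0$. The same argument applies to $x_1$, and $M=4$ works.

Since $|\hat k|\ge\frac12$ near the origin, $\int_0^{\delta_0}\delta|\hat k(\delta\xi)|^2d\delta\ge C^{-1}(1+\xi^2)^{-1}$. Let $f$ be bounded by $1$ and $1$-Lipschitz on $[-M,M]$. It extends to $\mathbb R$ with $\int(f^2+f'^2)\le C$. Fourier inversion, Cauchy–Schwarz and (4) then give
$$\Big|\sum_jr_jf(x_j)\Big|\le C\|U\|.\tag{6}$$
In particular $|S_N|\le C\|U\|$.

For $x_j<y<x_{j+1}$, Lemma 4.1(a) and (6) give
$$v'(y)=-c_1(2S_j-S_N)-\sum_ir_i\chi'(y-x_i)=-2c_1S_j+O(\|U\|).$$
Averaging over the gap, we obtain $\dot\ell_j/\ell_j=-2c_1S_j+O(\|U\|)$, uniformly in $j$.

By convexity of $L$ and summation by parts,
$$\mathcal E\le-\sum_jr_j(x_j-x_j^*)=\sum_jS_j(\ell_j-\ell_j^*)-S_N(x_N-x_N^*).$$
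Put $d=\sum_j|\ell_j-\ell_j^*|+|x_N-x_N^*|$. Both vectors are monotone, so $d\le6M$ however large $N$ is. We now have
$$\dot H=\sum_j(\ell_j-\ell_j^*)\frac{\dot\ell_j}{\ell_j}\le-2c_1\mathcal E+Cd\,\|U\|.$$
Consider an interval $[s_1,s_2]$ on which $\epsilon$ increases by $\Delta\epsilon$ and $d\le\bar d$. Integrating and using $H\ge0$,
$$\int_{s_1}^{s_2}\mathcal E\,ds\le C\{H(s_1)+\bar d\,\Delta\epsilon\}.\tag{7}$$
By (2) and Cauchy–Schwarz, $\epsilon(s)\le\sqrt{s\,\mathcal E(0)}$. As $\mathcal E$ is nonincreasing, (7) gives $s\,\mathcal E(s)=O(1+\sqrt s)$. Thus $\mathcal E\to0$, and $x\to x^*$ by (3).

We may assume $\mathcal E(0)>0$, in which case $\mathcal E$ stays positive by uniqueness. Write $\|U\|=\sqrt{\mathcal E}\cdot\|U\|/\sqrt{\mathcal E}$ and recall that $\dot{\mathcal E}=-\|U\|^2$. Cauchy–Schwarz and (7) give
$$(\Delta\epsilon)^2\le C\{H(s_1)+\bar d\,\Delta\epsilon\}\log\frac{\mathcal E(s_1)}{\mathcal E(s_2)}.\tag{8}$$
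Taking $s_1=0$ proves (5).

Finally, near $x^*$ both $H$ and $d$ are $O(|x-x^*|)=O(\sqrt{\mathcal E})$, with constants that may depend on the data. Apply (8) to the interval on which $\mathcal E$ falls from $2^{-l}\mathcal E(0)$ to $2^{-l-1}\mathcal E(0)$. It gives $\Delta\epsilon=O(2^{-l/4})$. These increments are summable, so $\epsilon_n<\infty$. QED

The TMLE can therefore be computed exactly by pooling adjacent violators. It depends on neither $k$ nor $\delta_0$. Being a binning, it solves $P_nD^\star_{\delta,t}=0$ for every kernel, point and bandwidth.

The path can also be stopped early. Suppose $k\ge0$ and the smallest initial gap is at least a fixed power of $1/n$. Then $H(0)=O(\log n)$. By (3) and (5), every fitted value is within $n^{-2}$ of its limit once $\epsilon$ exceeds a constant multiple of $\log n$.

## 6 The TMLE under Other Weights

For $1<\gamma<2$ the function $K$ still has no second derivative at the origin, so one might expect Theorem 5.1 to extend. The following trial shows that it does not.

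Let $W$ be uniform on $[0,1]$, let $g_n=g_0=\frac12$, and let $Y$ be Bernoulli with mean $\frac12+(A-\frac12)(W-\frac12)$. Then $F_0$ is uniform on $[-\frac12,\frac12]$. Take $m_n=m_0=\frac12$, $\alpha=n^{-3/4}$ and
$$b_n^0(W)=\begin{cases}n^{-\kappa},&W\le\alpha,\\ n^{-2\kappa}W,&\alpha<W\le1-\alpha,\\-n^{-\kappa},&W>1-\alpha.\end{cases}\tag{9}$$
This fit is heavily shrunk, but it ranks all except a fraction $2\alpha$ of the population correctly. Section 7 shows that the TMLE with $\gamma=1$ is efficient here.

**Theorem 6.1.** *Fix any kernel.*

*(a) If $0<\gamma<1$, there are data for which (2) has a solution converging to a vector other than $x^*$.*

*(b) If $\gamma>1$, or $\nu$ is a finite ladder, there is a $\kappa$ such that, in the trial above, $F_n^\star$ is a point mass with probability tending to one.*

*(c) If $\gamma\ge2$, or $\nu$ is a finite ladder, then $\epsilon_n=\infty$ unless $z_1<\dots<z_N$. Outside that case the one-step TMLE does not exist.*

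PROOF of (a): Take $N=2$, $p=(\frac23,\frac13)$ and $z=x^*=(\frac23,1)$, and start near $(0,0)$. At that point $r_2-r_1=-\frac19$. Since $\dot\ell_1=(r_2-r_1)\varphi(\ell_1)$, we have $\dot\ell_1\le-\ell_1^\gamma/C$ over a time interval that does not shrink with $\ell_1(0)$. A small enough gap therefore closes in finite time. Letting the two coordinates move together afterwards solves (2), and this solution converges to a constant vector.

PROOF of (c): Cauchy–Schwarz gives $|\dot\ell_j|\le\|U\|\sqrt{2\varphi(\ell_j)}$. By Lemma 4.1, $|d\ell_j/d\epsilon|\le C\ell_j\sqrt{\log(1/\ell_j)}$ for small $\ell_j$. So no gap closes within finite $\epsilon$. If $\epsilon_n<\infty$, the limit is a strictly increasing binning, which must be $z$.

PROOF of (b): Choose $\beta\in(0,1)$ such that $\varphi'$ is $\beta$-Hölder. In case (b) of Lemma 4.1, require the same of $\varphi''$. Set $\kappa=2/\beta$ and $\lambda=\alpha/2$.

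Here $\sum p_j=1$, $Z=\pm1$ and $\mathbb E[Z\mid W]=W-\frac12$. Each extreme group contains about $n^{1/4}$ observations. With $\bar z=\sum p_jz_j$, we may therefore work on events of probability tending to one on which
$$p_1(z_1-\bar z)=\lambda+o(\lambda),\qquad p_N(z_N-\bar z)=-\lambda+o(\lambda).$$
All $o(\cdot)$ terms below refer to $n\to\infty$ and are uniform in $s$. Define
$$w=x_N-x_1,\qquad\theta=\frac{x_2-x_1}{w},\qquad q=\frac{x_{N-1}-x_2}{w}.$$
Initially $w=2n^{-\kappa}$, $\theta=\frac12+o(1)$ and $q\le n^{-\kappa}/2$. At all times $\sum|r_j|\le\sqrt{2L}\le2$.

*Step 1: the mean adjusts.* We have $\varphi'(0)=0$ and $S_N=\bar z-\sum p_jx_j$. Hence
$$|\dot\ell_j|\le Cw^\beta\ell_j,\qquad\dot S_N=-K(0)S_N+O(w^{1+\beta}).$$
It follows that $|S_N|\le w$ is reached by a time $s_0=O(\log n)$. Since $w(0)^\beta=O(n^{-2})$, each gap has by then changed by a factor $1+o(1)$. The same two estimates show that $|S_N|\le w$ persists as long as $w<3n^{-\kappa}$. This implies $|x_j-\bar z|\le2w$ for all $j$, so
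$$r_1=\lambda+o(\lambda),\qquad r_N=-\lambda+o(\lambda),\qquad\sum_{1<j<N}r_j=o(\lambda).\tag{10}$$

*Step 2: the width shrinks.* Consider times after $s_0$, up to the first at which $w=3n^{-\kappa}$ or $q=n^{-\kappa}$. We have
$$\dot w=-\sum_jr_j\{\varphi(x_N-x_j)-\varphi(x_j-x_1)\}.$$
By Lemma 4.1, the expression in braces is at most $\varphi(w)$ in absolute value, and varies by $O(q\varphi(w))$ over $1<j<N$. With (10) this gives
$$\dot w=-2\lambda\varphi(w)\{1+o(1)\}.\tag{11}$$
So $w$ decreases to zero, and (b) follows, provided $q$ never reaches $n^{-\kappa}$.

*Step 3: control of $q$ for $\gamma>2$ and finite ladders.* On $[x_1,x_N]$ we have $v''=-S_N\varphi''(0)+O(w^\beta)=O(w^\beta)$. The quantity $\dot q/q$ is a difference of two averages of $v'$ over subintervals of $[x_1,x_N]$. By (11),
$$|\dot q/q|\le Cw^{1+\beta}\le Cw^{\beta-1}|\dot w|/\lambda .$$
The total change in $\log q$ is $O(n^{-2}/\lambda)=o(1)$, as required.

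*Step 4: control of $q$ for $1<\gamma\le2$.* For $|y|\le1$, Lemma 4.1(a) gives
$$\varphi'(wy)=w^{\gamma-1}\{\psi(y)+a_wy+e_w(y)\},$$
where
$$\psi(y)=\begin{cases}c_\gamma\gamma\,\mathrm{sign}(y)|y|^{\gamma-1},&\gamma<2,\\2c_2\,y\log(1/|y|),&\gamma=2.\end{cases}$$
Here $a_w=O(\log(1/w))$, $e_w(0)=0$, and $e_w$ has Lipschitz constant $o(1)$.

Substitute this into $v'(x_1+wy)=-\sum_jr_j\varphi'(x_1+wy-x_j)$ for $0\le y\le1$, and factor out $-w^{\gamma-1}$. The linear term contributes a quantity free of $y$, plus $a_wS_Ny=o(\lambda)$. In the other terms, replacing every inner $x_j$ by $x_2$ costs $O(q^\beta)=o(\lambda)$. Now use (10) and subtract the average of $v'$, which is $\dot w/w$:
$$v'(x_1+wy)-\dot w/w=-\lambda w^{\gamma-1}\{G(y)+o(1)\},\qquad G(y)=\psi(y)+\psi(1-y)-2\int_0^1\psi .$$
The function $G$ is strictly concave, symmetric about $\frac12$, and has integral zero. It is therefore positive on some interval $I=[\frac12-\eta,\frac12+\eta]$. Integrating the display over $[0,\theta]$, and averaging it over $[\theta,\theta+q]$, gives
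$$\dot\theta=-\lambda w^{\gamma-1}\Big\{\int_{1/2}^\theta G+o(1)\Big\},\qquad\dot q/q=-\lambda w^{\gamma-1}\{G(\theta)+o(1)\}.$$
The first equation keeps $\theta$ in $I$. The second then makes $q$ decrease. QED

## 7 The Remainder Term for the TMLE Plug-in Estimator

From here on $\gamma=1$, and $F_0$ is Lipschitz with constant $\Lambda$. Constants $C$ depend only on $\Lambda$, $\tau$ and $k$.

Let $\mathcal B$ be the nested family of sets $\{b_n^0\le a\}$ and $\{b_n^0<a\}$, $a\in\mathbb R$. Let $B_c=\{b_0\le c\}$, and define
$$R_c(B)=P_0\,|b_0-c|\,1_{B\triangle B_c},\qquad\rho(c)=\min_{B\in\mathcal B}R_c(B).$$
The minimum is attained because $\mathcal B$ is closed under monotone limits. We call $\rho(c)$ the *ranking regret*. When treatment costs $c$, it is the welfare lost by the best rule that thresholds $b_n^0$.

Put $\Delta_g=\|g_n-g_0\|_\infty$ and $\Delta_m=\|m_n-m_0\|_\infty$, and let
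$$u(c)=n^{-1/3}+\rho(c)^{1/2}+\Delta_g\Delta_m .$$

Define $V_c(B)=P_n\omega(c-Z)1_B$ and the empirical regret $\hat R_c(B)=V_c(B_c)-V_c(B)$. Let $\hat B_c\in\mathcal B$ agree with $\{b_n^\star\le c\}$ on the sample. For every $j$,
$$\sum_{i\le j}p_i(c-z_i)=\sum_{i\le j}p_i(c-x_i^*)-S_j^*\le\sum_ip_i(c-x_i^*)_+=V_c(\hat B_c).$$
Thus $\hat B_c$ minimizes $\hat R_c$ over $\mathcal B$ for every $c$ at once. This is a known property of isotonic regression (Jordan, Mühlemann and Ziegel, 2022). We combine it with a margin argument in the style of Mammen and Tsybakov (1999).

We need one maximal inequality. For a measurable class with envelope $F$ and bounded uniform entropy integral, Theorem 2.14.1 of van der Vaart and Wellner (1996) gives
$$\mathbb E\sup_f|(P_n-P_0)f|^p\le C_p\,n^{-p/2}\,\mathbb E(P_nF^2)^{p/2}.$$
Fix a bounded function $h$ and a set $B'$. Let $B$ range over those members of a nested family with $P_0(B\triangle B')\le a$. The functions $h(1_B-1_{B'})$ form a VC class, with a bounded envelope supported on a set of probability at most $2a$. Hence
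$$\mathbb E\sup_B|(P_n-P_0)h(1_B-1_{B'})|^p\le\begin{cases}Ca/n,&p=2,\\C(a^2/n^2+a/n^3),&p=4.\end{cases}\tag{12}$$

**Lemma 7.1.** *For $|c|\le2$ and $u=u(c)$,*
$$\mathbb E\,P_0(\hat B_c\triangle B_c)^2+\mathbb E\{F_n^\star(c)-F_0(c)\}^2\le Cu^2,$$
$$\mathbb E|\hat R_c(\hat B_c)-\rho(c)|\le C\{\sqrt{u/n}+\Delta_gu(u+\Delta_m)\},$$
$$\mathbb E|P_n(1-\omega)(1_{\hat B_c}-1_{B_c})|\le C\{\sqrt{u/n}+\Delta_gu\}.$$

PROOF: Write $d(B)=P_0(B\triangle B_c)$. The Lipschitz condition gives
$$R_c(B)\ge\int_0^\infty\{d(B)-2\Lambda y\}_+\,dy=d(B)^2/(4\Lambda).\tag{13}$$
Let $X$ be the supremum of $|(P_n-P_0)h(1_B-1_{B_c})|/\{d(B)+u\}$ over $B\in\mathcal B$ and $h\in\{\omega(c-Z),\,1-\omega\}$. Apply (12) to the sets with $d(B)\le u$ and to the shells $2^{l-1}u<d(B)\le2^lu$, and sum. Since $nu^3\ge1$, we get
$$\mathbb EX^2\le\frac C{nu}\le Cu^2,\qquad\mathbb E\,X(u+X)\le C\sqrt{u/n}.\tag{14}$$

The function $\bar\omega=\mathbb E[\omega\mid W]$ satisfies $\bar\omega\ge\frac12$ and $|\bar\omega-1|\le C\Delta_g$. Also
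$$\mathbb E[\omega(Z-b_0)\mid W]=\left\{\frac{g_0(1\mid W)}{g_n(1\mid W)}-\frac{g_0(0\mid W)}{g_n(0\mid W)}\right\}(m_0-m_n),\tag{15}$$
which is $O(\Delta_g\Delta_m)$. Consequently, for all $B\in\mathcal B$,
$$\big|\hat R_c(B)-P_0\,\bar\omega|b_0-c|1_{B\triangle B_c}\big|\le(C\Delta_g\Delta_m+X)\{d(B)+u\}.\tag{16}$$

Let $\bar B$ attain $\rho(c)$, so that $d(\bar B)\le Cu$ by (13). From $\hat R_c(\hat B_c)\le\hat R_c(\bar B)$ and (16),
$$R_c(\hat B_c)\le Cu^2+C(u+X)\{d(\hat B_c)+u\}.$$
With (13), this yields $d(\hat B_c)\le C(u+X)$ and $R_c(\hat B_c)\le C(u+X)^2$. The first claim follows from (14), since $F_n^\star(c)=P_n(\hat B_c)$ and $\mathbb E\sup_{\mathcal B}|P_n(B)-P_0(B)|^2\le C/n$.

The difference $\hat R_c(\hat B_c)-\rho(c)$ lies between the values of $\hat R_c-R_c$ at $\hat B_c$ and at $\bar B$. By (16), both are bounded in absolute value by
$$C\{\Delta_g(u+X)^2+(\Delta_g\Delta_m+X)(u+X)\}.$$
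The variable in the third claim is at most $C(\Delta_g+X)(u+X)$. Taking expectations with (14) completes the proof. QED

Let $D_{\delta,t}$ be the influence curve (1) at the true blip and parameter value, but with $g_n$ and $m_n$ in place of $g_0$ and $m_0$.

**Theorem 7.2.** *Let $|t|\le1$, $0<\delta\le1$ and $u=\sup_{|c-t|\le\delta}u(c)$. Then*
$$\Psi_{\delta,t}(P_n^\star)-\Psi_{\delta,t}(P_0)=P_nD_{\delta,t}+\int\rho(c)\,k_\delta'(c-t)\,dc+\mathrm{Rem},$$
*where*
$$\mathbb E|\mathrm{Rem}|\le C\left\{\frac1\delta\sqrt{\frac un}+\Delta_g\,u\Big(1+\frac{u+\Delta_m}\delta\Big)\right\}.$$

PROOF: We write the parameter as a mixture of threshold problems. Ehm et al. (2016) use this device for scoring functions, and Munch and Gerds (2026) use it for their spline coefficients. Let $f(x)=\int_x^\infty k_\delta(c-t)\,dc$. Integration by parts gives
$$f(x)-k_\delta(x-t)(z-x)=-\int(c-z)1\{x\le c\}\,k_\delta'(c-t)\,dc .$$
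Splitting $f=\omega f+(1-\omega)f$, we obtain for any function $b$
$$\begin{aligned}P_n\{f(b)-k_\delta(b-t)\omega(Z-b)\}={}&-\int V_c(\{b\le c\})\,k'_\delta(c-t)\,dc\\&+\int P_n(1-\omega)1\{b\le c\}\,k_\delta(c-t)\,dc .\end{aligned}$$
At $b=b_n^\star$ the left side is $\Psi_{\delta,t}(P_n^\star)$, because $x^*$ is a binning. At $b=b_0$ it is $\Psi_{\delta,t}(P_0)+P_nD_{\delta,t}$. The difference is
$$\int\hat R_c(\hat B_c)\,k_\delta'(c-t)\,dc+\int P_n(1-\omega)(1_{\hat B_c}-1_{B_c})\,k_\delta(c-t)\,dc .$$
Apply Lemma 7.1 under the integrals, using $\int|k_\delta'|\le C/\delta$ and $\int|k_\delta|\le C$. QED

### 7.1 Conditions for Asymptotic Efficiency

**Corollary 7.3.** *Let $\delta$ be fixed or depend on $n$. Suppose that $\Delta_g,\Delta_m\to0$, $u=o(\delta)$ and $\Delta_g(u+\Delta_m)=o((n\delta)^{-1/2})$. Then the efficient expansion*
$$\Psi_{\delta,t}(P_n^\star)-\Psi_{\delta,t}(P_0)=P_nD^\star_{\delta,t}(P_0)+o_P((n\delta)^{-1/2})$$
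*holds if and only if $\int\rho(c)k_\delta'(c-t)\,dc=o((n\delta)^{-1/2})$. When it holds and $\delta\operatorname{Var}D^\star_{\delta,t}(P_0)$ is bounded away from zero, the standardized error converges to $N(0,1)$.*

PROOF: The hypotheses make $\mathrm{Rem}=o_P((n\delta)^{-1/2})$. We have $P_0|k_\delta(b_0-t)|\le C$ and $P_0k_\delta(b_0-t)^2\le C/\delta$. So $D_{\delta,t}-D^\star_{\delta,t}(P_0)$ has variance $O((\Delta_g+\Delta_m)^2/\delta)$, and by (15) its mean is $O(\Delta_g\Delta_m)$. Its empirical mean is therefore negligible. Lindeberg's condition holds because $|D^\star_{\delta,t}|\le C/\delta$ and $n\delta\to\infty$. QED

To interpret these conditions, let $T$ be any nondecreasing map, possibly depending on $n$, and put $e=T(b_n^0)-b_0$. The set $\{T(b_n^0)\le c\}$ belongs to $\mathcal B$. It differs from $B_c$ only where $c$ lies between $b_0$ and $b_0+e$. Hence
$$\int\rho(c)\,dc\le\tfrac12P_0e^2,\qquad\sup_c\rho(c)\le\min\{P_0|e|,\ \Lambda\|e\|_\infty^2\}.$$
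In a randomized trial with $g_n=g_0$ and $\Delta_m\to0$, the efficient expansion therefore holds in each of these cases:

1. $\delta$ is fixed and $\|e\|_{L^2(P_0)}=o(n^{-1/4})$.
2. $n\delta^3\to\infty$ and $\|e\|_\infty=o((\delta/n)^{1/4})$.
3. $n\delta^3\to\infty$ and $\sup_c\rho(c)=O(n^{-2/3})$.

The map $T$ need not be known, and $m_n$ may converge arbitrarily slowly. By comparison, Levy and van der Laan's sufficient condition for a vanishing bandwidth is $\|\bar Q_n^0-\bar Q_0\|_\infty=o(\delta^{1/2}n^{-1/4})$. The inconsistent fit (9) has $\rho\le2n^{-3/4}$, so it falls under case 3.

### 7.2 Allowing the Bandwidth to Vanish

Lemma 7.1 already bounds the mean squared error of the unsmoothed estimate $F_n^\star(t)$ in a trial by $C\{n^{-2/3}+\rho(t)\}$. Its limit law follows by the cube root method of Kim and Pollard (1990). Define
$$\sigma^2(c)=\mathbb E\left[\frac{(Y-\bar Q_0(A,W))^2}{g_0(A\mid W)^2}\,\Big|\,b_0(W)=c\right].$$
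Let $\mathbb B$ be a standard two-sided Brownian motion. The maximizer $\mathbb C$ of $\mathbb B(h)-h^2$ has Chernoff's distribution.

**Theorem 7.4.** *Let $g_n=g_0$ and $\Delta_m\to0$. Suppose $\sigma$ and the density $f_0$ of $F_0$ are continuous and positive at $t$, and $\rho=o(n^{-2/3})$ uniformly on a neighborhood of $t$. Then for any $t_n=t+o(n^{-1/3})$,*
$$n^{1/3}\{F_n^\star(t_n)-F_0(t)\}\ \Longrightarrow\ \{2\sigma(t)f_0(t)\}^{2/3}\,\mathbb C .$$
*The same limit holds with $\Psi_{\delta,t}(P_n^\star)$ in place of $F_n^\star(t_n)$ if $k\ge0$ and $\delta=o(n^{-1/3})$.*

PROOF: Write $c_h=t+hn^{-1/3}$, $V=V_{t_n}$ and $\hat B=\hat B_{t_n}$. By Lemma 7.1, with probability tending to one there is an $\hat h=O_P(1)$ with $F_0(c_{\hat h})=P_0(\hat B)$. Then
$$n^{1/3}\{F_n^\star(t_n)-F_0(t)\}=f_0(t)\hat h+o_P(1).$$
We show that $\hat h$ nearly maximizes $M_n(h)=n^{2/3}\{V(B_{c_h})-V(B_t)\}$, a process that uses the true ranking.

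Fix $J$ and $a\in(0,1)$. Consider the supremum of
$$n^{2/3}\,|(P_n-P_0)\,\omega(t_n-Z)(1_B-1_{B_{c_h}})|\tag{17}$$
over $|h|\le J$ and over $B\in\mathcal B\cup\{B_c:c\in\mathbb R\}$ with $P_0(B\triangle B_{c_h})\le an^{-1/3}$. Place a grid of mesh $a$ on $[-J,J]$, and compare both sets with $B_{c_{h'}}$ for the nearest grid point $h'$. Applying (12) with $p=4$ to the two nested families, each grid point contributes $O(a^2+an^{-2/3})$ to the fourth moment. So the supremum has fourth moment $O(a+n^{-2/3})$.

This bound gives asymptotic equicontinuity of $M_n-\mathbb EM_n$. The mean of $M_n(h)$ tends to $-f_0(t)h^2/2$ locally uniformly. The variance of $M_n(h)-M_n(h')$ tends to $\sigma^2(t)f_0(t)|h-h'|$. By Lindeberg's theorem, $M_n$ converges weakly on compact intervals to
$$\sigma(t)\sqrt{f_0(t)}\,\mathbb B(h)-f_0(t)h^2/2 .$$

Let $\bar B_h$ attain $\rho(c_h)$. Uniformly in $|h|\le J$, (13) gives $P_0(\bar B_h\triangle B_{c_h})=o(n^{-1/3})$, and so
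$$P_0(t_n-b_0)(1_{B_{c_h}}-1_{\bar B_h})=\rho(c_h)+(t_n-c_h)\{P_0(B_{c_h})-P_0(\bar B_h)\}=o(n^{-2/3}).$$
By the bound on (17), again uniformly in $|h|\le J$,
$$V(\hat B)\ge V(\bar B_h)\ge V(B_{c_h})-o_P(n^{-2/3}).$$

The sets $\hat B$ and $\bar B_{\hat h}$ are nested, and their probabilities differ by $o_P(n^{-1/3})$. Hence $P_0(\hat B\triangle B_{c_{\hat h}})=o_P(n^{-1/3})$. Among sets of probability $P_0(\hat B)$, the set $B_{c_{\hat h}}$ maximizes $P_0(t_n-b_0)1_B$. Using (17) once more,
$$V(B_{c_{\hat h}})\ge V(\hat B)-o_P(n^{-2/3}).$$

Thus $M_n(\hat h)\ge\sup_{|h|\le J}M_n(h)-o_P(1)$ for every $J$, and hence for some $J_n\to\infty$. If processes converge weakly on compact sets to a continuous process with a unique maximizer, their tight near-maximizers converge to that maximizer (van der Vaart and Wellner, 1996, Theorem 3.2.2). By Brownian scaling, $\hat h\Rightarrow\{2\sigma(t)/\sqrt{f_0(t)}\}^{2/3}\mathbb C$. This proves the first claim.

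For $k\ge0$, the estimate $\Psi_{\delta,t}(P_n^\star)$ lies between $F_n^\star(t-\delta)$ and $F_n^\star(t+\delta)$. Both have the stated limit, which proves the second claim. QED

For this TMLE, then, the error does not keep growing like $(n\delta)^{-1/2}$ as the bandwidth shrinks. It levels off at order $n^{-1/3}$.

The regret condition follows from $\|e\|_\infty=o(n^{-1/3})$, and it also holds for (9). Munch and Gerds report that their condition follows from an $L^2$ error of $o_P(n^{-1/3})$ for the blip itself. The two conditions are not nested, but ours permits an inconsistent blip.

## 8 Conclusion

Targeting the standardized scores of the smoothed blip CDF at all points and bandwidths produces isotonic calibration. Among power weightings, this is the only one that always does so. Any larger exponent, or any fixed finite ladder, can erase heterogeneity that the initial fit had ranked almost perfectly. Under standardization the kernel and the largest bandwidth drop out of the fit, and the leading remainder is the ranking regret integrated against $k_\delta'$.

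Our results concern the weighted squared error fluctuation of Section 4.1 and a continuum of points $t$. A logistic fluctuation need not preserve the order of the fitted blips, and neither does an iteration with large steps. We have not determined the limits of those procedures. Confidence intervals from Theorem 7.4 also require a consistent estimate of the scale $\sigma(t)f_0(t)$.
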